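# The Kalman–Yakubovich–Popov lemma for every eigenvalue: inertia formulas and implications for system approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Kalman–Yakubovich–Popov (KYP) lemma determines when a certain matrix, affine in a Hermitian variable $P$, can be made positive definite. We determine, for every $\kappa$, when it can be given at most $\kappa$ nonpositive eigenvalues. For $\kappa\ge1$ this problem is not convex in general, yet it has an exact answer in the frequency domain.

- The least number of nonpositive eigenvalues of the KYP matrix equals the largest number of nonpositive eigenvalues of the frequency-domain form at a single frequency, infinity included. No assumptions on the data are needed, and $P$ is real if the data are. We also prove a dimension-free bound on $P$, and a version for one frequency interval.
- The same formula holds for negative eigenvalues if the input weight is positive definite and there are no uncontrollable modes on the imaginary axis. For stabilizable systems this number is also the least rank of the residual of the Riccati equation.
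- A real transfer matrix of order $n$ without imaginary poles can be approximated in the $L_\infty$-norm by transfer matrices of rank at most $\kappa$ and order at most $2n$, not necessarily stable, with error arbitrarily close to the peak of its $(\kappa+1)$st singular value. No smaller error is possible at any order.

## 1 Introduction

Vandenberghe and Balakrishnan [16, theorem 3] used semidefinite programming duality to prove the following form of the KYP lemma. For arbitrary real $A$, $B$ and $M=M^T$, there is a $P=P^T$ with

$$
\begin{bmatrix} M-A^TP-PA & -PB\\ -B^TP & I\end{bmatrix}>0 \tag{1}
$$

if and only if, for each real $\omega$, the form $x^*Mx+u^*u$ is positive definite on the solutions of $j\omega x=Ax+Bu$. They proved a nonstrict counterpart for controllable $(A,B)$ [16, theorem 4]. Other versions allow general weights [11, 14], restricted frequency ranges [5], or uncontrollable systems in the nonstrict case [3, 4, 15].

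All these results concern definiteness. Suppose instead that the frequency condition fails, but in at most $\kappa$ directions at each frequency. The bad directions may vary with $\omega$, and different bands may involve unrelated parts of the system. We show that a single $P$ nevertheless leaves only $\kappa$ nonpositive eigenvalues in (1). Theorem 3 of [16] is the case $\kappa=0$.

To our knowledge the result for general $\kappa$ is new. The closest earlier work falls into three groups.

- *Inertia and Riccati theory.* Inertias of homogeneous Lyapunov expressions are studied in [2]. Riccati inequalities with an indefinite quadratic term, which correspond to one particular value of $\kappa$, are treated by Hamiltonian methods in [6]. The KYP lemma for dominant systems [12] prescribes the inertia of $P$, while the matrix inequality stays semidefinite.
- *Indefinite factorization.* Ran and Rodman [13] determine the least size of symmetric factorizations of matrix polynomials. Minimal factorizations of rational matrices of constant signature are constructed in [9]. In our problem the signature varies with frequency and the state dynamics are prescribed.
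- *Higher-rank numerical ranges.* Li and Sze [10] found the largest dimension of a subspace on which two Hermitian forms both vanish; see also Woerdeman [17], who connected this problem with Riccati equations. Our lemma 1, which replaces the theorem of alternatives used in [16], is a variant of their result.

## 2 Hermitian pencils

### 2.1 Definitions

We identify Hermitian matrices with their forms. We write $\nu(H)$ for the number of negative eigenvalues of $H$ and $\bar\nu(H)$ for the number of nonpositive ones. These are the largest dimensions of subspaces on which $H$ is negative definite and negative semidefinite, respectively. Neither increases when $H$ is restricted to a subspace or when a nonnegative form is added. The condition $\nu(H)\le\kappa$ is preserved under limits.

A subspace of $\mathbf C^d$ is *real* if it is closed under conjugation. A pencil $H-\omega J$, with $H$ and $J$ Hermitian, is of *real type* if $H$ and $jJ$ are real matrices.

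### 2.2 A theorem of alternatives for subspaces

**Lemma 1** *Let $\Omega$ be a compact interval $[a,b]$, $a<b$, or the real line. Suppose $H-\omega J$ has at least $k$ nonnegative eigenvalues for each $\omega\in\Omega$. Then there is one subspace $\mathcal S$ of dimension $k$ on which $H-\omega J\ge0$ for all $\omega\in\Omega$. If $\Omega=\mathbf R$, then $J=0$ and $H\ge0$ on $\mathcal S$. If the pencil is of real type and $\Omega=-\Omega$, then $\mathcal S$ can be chosen real.*

The proof follows the plan of [10]: split the pencil into small blocks and pair them. We give it in full because we need intervals and real subspaces. (Inertia conditions of a similar kind appear in [1].) We start with pencils that have no real eigenvalues.

**Lemma 2** *Suppose $J$ is nonsingular and $H-\omega J$ is nonsingular for all real $\omega$. Then the order of the pencil is even, say $2r$, and each $H-\omega J$ has $r$ positive and $r$ negative eigenvalues. There is a subspace of dimension $r$ on which $J=0$ and $H>0$. It can be chosen real if the pencil is of real type.*

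The matrix $\mathcal A=jJ^{-1}H$ has no imaginary eigenvalues, and $e^{t\mathcal A}$ preserves both $H$ and $J$. Both forms therefore vanish on the stable subspace of $\mathcal A$ and on its unstable subspace. Since $J$ is nonsingular, these subspaces have the same dimension $r$. In suitable bases of them, real for a pencil of real type,

$$
J=\begin{bmatrix}0&jI\\-jI&0\end{bmatrix},\qquad 
\mathcal A=\begin{bmatrix}A_0&0\\0&-A_0^*\end{bmatrix},\qquad
H=\begin{bmatrix}0&-A_0^*\\-A_0&0\end{bmatrix},
$$

with $A_0$ stable. This gives the eigenvalue count. Let $X=X^*$ solve $A_0^*X+XA_0=-I$. On the vectors $(x,Xx)$ the form $J$ is zero and $H$ equals $\|x\|^2$. This proves lemma 2.

We now prove lemma 1. The set of $k$-dimensional subspaces is compact, and the real ones form a closed subset. The case $\Omega=\mathbf R$ thus follows from the case $[-b,b]$ by letting $b\to\infty$. After an affine change of $\omega$ we may take $\Omega=[0,1]$, or $\Omega=[-1,1]$ if a real subspace is required.

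*Reduction to simple eigenvalues.* The pencil $H+\epsilon I-\omega J$ has at least $k$ positive eigenvalues on $\Omega$, and so do all sufficiently close pencils. By the same compactness, it suffices to treat pencils that have at least $k$ positive eigenvalues on $\Omega$ and belong to a given dense set.

We take the pencils for which $H$ and $H-J$ are nonsingular and $H^{-1}J$ has simple eigenvalues. These conditions say that a polynomial in the real parameters of $(H,J)$ does not vanish. The polynomial is not identically zero, even on pencils of real type: take $H=I$ and an imaginary $J$ with distinct eigenvalues in $(-1,1)$.

Eigenvectors of $H^{-1}J$ with eigenvalues $\mu$ and $\mu'$ are orthogonal for both $H$ and $J$, unless $\mu'=\bar\mu$. Lemma 2 applies to the span of the eigenvectors with nonreal eigenvalues. This span contributes $r$ positive eigenvalues at every $\omega$, and it contains an $r$-dimensional subspace $\mathcal S_h$ on which $J=0$ and $H>0$.

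*Pairing.* For an eigenvector $e$ with real eigenvalue $\mu$, put

$$
f_e(\omega)=e^*(H-\omega J)e=(e^*He)(1-\mu\omega).
$$

This affine function is nonzero at $0$ and $1$. Let $q$ be the number of eigenvectors for which it is positive throughout $[0,1]$. If it changes sign in $[0,1]$, we scale $e$ so that $f_e(\omega)=\beta-\omega$ or $f_e(\omega)=\omega-\alpha$, and call $e$ *falling* or *rising*, respectively.

Let $\ell=\max\{k-r-q,0\}$. At each $\omega\in[0,1]$, at least $\ell$ of the falling and rising functions are positive. Taking $\omega=0$ and $\omega=1$ shows that there are at least $\ell$ of each kind. Let $\alpha_1<\dots<\alpha_\ell$ be the $\ell$ smallest zeros of rising functions, and $\beta_1<\dots<\beta_\ell$ the $\ell$ largest zeros of falling functions.

We have $\alpha_i<\beta_i$ for all $i$. Otherwise, at $\omega=\alpha_i$ only $i-1$ rising functions and at most $\ell-i$ falling functions would be positive. Let $\xi_i$ be the sum of the eigenvectors belonging to $\alpha_i$ and $\beta_i$. Then

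$$
\xi_i^*(H-\omega J)\xi_i=\beta_i-\alpha_i>0\quad\text{for all }\omega .
$$

The subspace $\mathcal S_h$, the $q$ positive eigenvectors and the vectors $\xi_i$ are mutually orthogonal for both forms. They span a subspace of dimension $r+q+\ell\ge k$ on which $H-\omega J>0$ for $\omega\in[0,1]$. This settles the complex case.

*Real subspaces.* For a pencil of real type, $\mathcal S_h$ can be chosen real. Moreover $\bar e$ is an eigenvector with eigenvalue $-\mu$, and $f_{\bar e}(\omega)=f_e(-\omega)$. Among the $q$ positive eigenvectors, those with $|\mu|<1$ span a real subspace and are positive on $[-1,1]$. The others are, up to scaling, exactly the conjugates $\bar e$ of the falling vectors $e$.

If $e$ occurs in some $\xi_i$, we replace $\bar e$ by $\bar\xi_i$. If not, we replace $\bar e$ by $e+\bar e$, on which the pencil has the constant value $2\beta>0$. The resulting vectors are built from disjoint sets of eigenvectors, so they are still mutually orthogonal, and their number is unchanged. With $\mathcal S_h$ they span a real subspace on which $H-\omega J>0$ for $\omega\in[-1,1]$. This proves lemma 1.

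### 2.3 From subspaces to matrices

**Lemma 3** *Let $X,Y\in\mathbf C^{n\times k}$ with $X^*Y$ Hermitian. For all but finitely many real $\tau$ there is a Hermitian $P$ with $P(X+\tau Y)=Y$. If $X$ has rank $k$, we can take $\tau=0$. If $X$ and $Y$ are real, $P$ can be chosen real.*

Since $\|(X+jY)a\|^2=\|Xa\|^2+\|Ya\|^2$, the matrix $U=X+\tau Y$ has kernel $\ker X\cap\ker Y$ for $\tau=j$. Considering a nonzero minor, we see that the same is true for all but finitely many $\tau$. Whenever $\tau$ is real and $\ker U\subseteq\ker Y$, the matrix

$$
P=YU^++(YU^+)^*-(U^+)^*(U^*Y)U^+
$$

is Hermitian and satisfies $PU=Y$. Here $U^+$ is the pseudoinverse.

## 3 The KYP matrix

### 3.1 Definition

Let $E,F\in\mathbf C^{n\times N}$ and $\Theta=\Theta^*\in\mathbf C^{N\times N}$ be arbitrary. For Hermitian $P$ and real $\omega$ define

$$
K(P)=\Theta-E^*PF-F^*PE,\qquad \mathcal N_\omega=\ker(j\omega E-F),\qquad \mathcal N_\infty=\ker E .
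$$

Let $\Theta_\omega$ be the restriction of the form $\Theta$ to $\mathcal N_\omega$. A state-space system corresponds to

$$
E=\begin{bmatrix}I&0\end{bmatrix},\qquad F=\begin{bmatrix}A&B\end{bmatrix},\qquad N=n+m, \tag{2}
$$

and (1) is the inequality $K(P)>0$ for $\Theta=\mathbf{diag}(M,I)$. We also use

$$
R_\theta=j\sin\theta\,E-\cos\theta\,F,\qquad |\theta|\le\pi/2,
$$

whose kernel is $\mathcal N_{\tan\theta}$.

### 3.2 The inertia formula

**Theorem 1** *For all $E$, $F$ and $\Theta$,*

$$
\min_{P=P^*}\bar\nu(K(P))=\max_{\omega\in\mathbf R\cup\{\infty\}}\bar\nu(\Theta_\omega). \tag{3}
$$

*Consequently, for $k=1,\dots,N$,*

$$
\sup_{P=P^*}\lambda_k(K(P))=\inf_{\omega\in\mathbf R\cup\{\infty\}}\lambda_k(\Theta_\omega), \tag{4}
$$

*where $\lambda_k$ is the $k$th smallest eigenvalue, computed in an orthonormal basis and taken to be $+\infty$ in dimension less than $k$. For real data, $P$ can be restricted to real symmetric matrices.*

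We obtain this from a quantitative statement.

**Theorem 2** *Let $c>0$, and suppose $\nu(\Theta+cR_\theta^*R_\theta)\le\kappa$ for all $\theta$. Then there is a Hermitian $P$, real for real data, with*

$$
\|P\|\le c,\qquad \nu(K(P))\le\kappa .
$$

*The same holds for bounded operators $E$, $F$, $\Theta=\Theta^*$ on complex Hilbert spaces, with $\nu$ defined by negative definite subspaces and $\kappa$ finite.*

We first deduce theorem 1. For $z\in\mathcal N_\omega$ we have $\mathbf{Re}\,(Ez)^*PFz=0$, so $K(P)$ restricts to $\Theta_\omega$. This gives the inequality $\ge$ in (3).

Let $\kappa$ be the right-hand side of (3). We claim that there are $c,\epsilon>0$ with

$$
\nu(\Theta-\epsilon I+cR_\theta^*R_\theta)\le\kappa\quad\text{for all }\theta. \tag{5}
$$

If not, there are angles $\theta_i$ and subspaces of dimension $\kappa+1$ on which $\Theta+iR_{\theta_i}^*R_{\theta_i}<I/i$, for $i=1,2,\dots$. Along a subsequence the angles and subspaces converge. The limit subspace lies in the kernel of some $R_\theta$, and $\Theta\le0$ on it. This contradicts the choice of $\kappa$.

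Theorem 2, applied to $\Theta-\epsilon I$, now gives a $P$ with $\nu(K(P)-\epsilon I)\le\kappa$, and hence $\bar\nu(K(P))\le\kappa$. This proves (3). Formula (4) follows by applying (3) to $\Theta-\gamma I$, because $\lambda_k(H)>\gamma$ means $\bar\nu(H-\gamma I)\le k-1$.

We prove theorem 2 in four steps. In the matrix case we may assume $\kappa<N$.

*Step 1: a common subspace.* Fix $\eta>0$ and let $\delta=1/c-1/(c+\eta)$. For $z\in\mathbf C^N$ and $x,v,p\in\mathbf C^n$, put

$$
w=\left(\|x-Ez\|^2+\|v-Fz\|^2\right)^{1/2}.
$$

Let $H-\omega J$ be the pencil in the variables $(z,x,v,p)$ with form

$$
z^*\Theta z+(c+\eta)w^2+2\,\mathbf{Re}\,p^*(j\omega x-v)-\delta\|p\|^2 .
$$

It is of real type if the data are real. Its Schur complement with respect to the negative definite $p$-block is

$$
z^*\Theta z+(c+\eta)w^2+\delta^{-1}\|j\omega x-v\|^2. \tag{6}
$$

For $\omega=\tan\theta$,

$$
R_\theta z=\cos\theta\,(j\omega x-v)-j\sin\theta\,(x-Ez)+\cos\theta\,(v-Fz),
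$$

so $\|R_\theta z\|\le\|j\omega x-v\|+w$. By the Cauchy–Schwarz inequality and the choice of $\delta$, the form (6) is at least $z^*(\Theta+cR_\theta^*R_\theta)z$. It therefore has at most $\kappa$ negative eigenvalues, and $\nu(H-\omega J)\le n+\kappa$ for all real $\omega$.

Lemma 1 gives a subspace $\mathcal S$ of dimension $N+2n-\kappa$ on which $H\ge0$ and $\mathbf{Im}\,p^*x=0$.

*Step 2: a matrix $P$.* Let $c'=c+2\eta$ and

$$
\Phi(z,x,v)=z^*(\Theta+\eta I)z+c'w^2 .
$$

The form $\Phi-2\,\mathbf{Re}\,p^*v$ exceeds $H$ by the positive definite form $\eta\|z\|^2+\eta w^2+\delta\|p\|^2$. It is therefore positive definite on $\mathcal S$.

Take a basis matrix of $\mathcal S$, real for real data, with row blocks $Z,X,V,Y$. Then $X^*Y$ is Hermitian. Replacing $X$ by $X+\tau Y$, with $\tau$ small, keeps the Gram matrix of $\Phi-2\,\mathbf{Re}\,p^*v$ positive definite. By lemma 3 we can choose $\tau$ so that $Y=P(X+\tau Y)$ with $P$ Hermitian.

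Thus $\Phi-2\,\mathbf{Re}\,x^*Pv$ has a positive definite Gram matrix on the $N+2n-\kappa$ columns of $(Z,X+\tau Y,V)$. As a form in $(z,x,v)$, it satisfies

$$
\bar\nu(\Phi-2\,\mathbf{Re}\,x^*Pv)\le\kappa. \tag{7}
$$

*Step 3: the norm bound.* We work in an orthonormal eigenbasis of $P$, with eigenvalues $\pi_i$. Let $P'$ be the matrix whose eigenvalues $\pi_i'$ are the $\pi_i$ truncated to $[-c',c']$. Let $e_i$ and $f_i$ be the coordinates of $Ez$ and $Fz$. We choose $x$ and $v$ as linear functions of $z$:

$$
(x_i,v_i)=\begin{cases}(e_i,\;f_i), & |\pi_i|\le c',\\[2pt] \tfrac12(e_i+f_i,\;e_i+f_i), & \pi_i>c',\\[2pt] \tfrac12(e_i-f_i,\;f_i-e_i), & \pi_i<-c'.\end{cases}
$$

In each case

$$
c'|x_i-e_i|^2+c'|v_i-f_i|^2-2\pi_i\,\mathbf{Re}\,\bar x_iv_i\le-2\pi_i'\,\mathbf{Re}\,\bar e_if_i .
$$

Indeed, the first case is an equality. In the second the left-hand side is $\frac12(c'|e_i-f_i|^2-\pi_i|e_i+f_i|^2)$, and in the third it is $\frac12(c'|e_i+f_i|^2+\pi_i|e_i-f_i|^2)$.

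On this $N$-dimensional subspace, the form in (7) is thus at most $z^*(K(P')+\eta I)z$. Hence $\bar\nu(K(P')+\eta I)\le\kappa$ and $\|P'\|\le c+2\eta$. A limit point of $P'$ as $\eta\to0$ proves the matrix case.

*Step 4: operators.* For each finite-dimensional subspace $\mathcal Z$ of the domain, apply the matrix case to $E,F:\mathcal Z\to E\mathcal Z+F\mathcal Z$ and the restriction of the form $\Theta$. Extend the resulting $P_{\mathcal Z}$ by zero. The net $(P_{\mathcal Z})$ has a weak operator cluster point $P$ with $\|P\|\le c$.

If $K(P)$ were negative definite on a subspace of dimension $\kappa+1$, the same would hold for $K(P_{\mathcal Z})$ for some $\mathcal Z$ containing that subspace. This is impossible, and the proof is complete.

Remarks:

- For the data in (1), $\Theta_\infty=I$, so the frequency $\infty$ can be omitted from (3). Theorem 3 of [16] says that one side of (3) is zero if and only if the other is.

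- The inequality $\bar\nu(K(P))\le\kappa$ holds if and only if $K(P)+W^*W>0$ for some $W$ with $\kappa$ rows. So (3) is also the least rank of a constant correction $W^*W$ to $\Theta$ that makes the strict frequency condition true.

- The feasible set need not be convex. In (1), with conjugate transposes, take $A=\mathbf{diag}(2j,-2j)$, $B=I$ and $M=-I$. The frequency condition fails in one direction on $[1,3]$ and in another on $[-3,-1]$, so (3) equals one. Every diagonal $P$ leaves two negative eigenvalues. The two matrices $P=\pm\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ leave one, since the Schur complement of the identity block has eigenvalues $2$ and $-6$.

- Substituting $(E+F)/\sqrt2$ and $(F-E)/\sqrt2$ for $E$ and $F$ gives the discrete-time theorem. The matrix is then $\Theta+E^*PE-F^*PF$, and the subspaces are $\ker(\lambda E-F)$ with $|\lambda|=1$.

- In Hilbert space, (5) holds for some $c,\epsilon>0$ if and only if $\nu(K(P)-\epsilon' I)\le\kappa$ for some bounded $P=P^*$ and $\epsilon'>0$. One direction is theorem 2. For the other, put $T_\theta=\cos\theta\,E-j\sin\theta\,F$. For large $c$,
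$$
K(P)=\Theta+T_\theta^*PR_\theta+R_\theta^*PT_\theta\le\Theta+(\epsilon'/2)I+cR_\theta^*R_\theta .
$$

### 3.3 Frequency intervals

For real $a<b$ and Hermitian $Q$, define

$$
\Psi(Q)=-F^*QF-ab\,E^*QE+\tfrac{j(a+b)}2\,(F^*QE-E^*QF).
$$

On $\mathcal N_\omega$ this form equals $(\omega-a)(b-\omega)(Ez)^*Q(Ez)$.

**Theorem 3** *For the state-space data (2), any Hermitian $\Theta$ and $0\le\kappa\le N$, the following are equivalent.*

1. *$\bar\nu(\Theta_\omega)\le\kappa$ for all $\omega\in[a,b]$.*
2. *There is a $W\in\mathbf C^{\kappa\times N}$ such that $\Theta+W^*W$ is positive definite on $\mathcal N_\omega$ for all $\omega\in[a,b]$.*
3. *There are Hermitian $P$ and $Q>0$ with $\bar\nu(K(P)-\Psi(Q))\le\kappa$.*

*If the data are real and $a=-b$, then $W$, $P$ and $Q$ can be chosen real.*

For $\kappa=0$ this is the generalized KYP lemma of Iwasaki and Hara [5]: a form $\Theta$ is positive definite on all $\mathcal N_\omega$, $\omega\in[a,b]$, if and only if $K(P)-\Psi(Q)>0$ for some $P$ and $Q>0$. Applied to $\Theta+W^*W$, their result shows that 2 implies 3. If $W$ and the data are real and $a=-b$, we can take real parts of $P$ and $Q$. Condition 3 implies 1 by restriction to $\mathcal N_\omega$.

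Assume condition 1. The argument for (5) applies to the angles with $\tan\theta\in[a,b]$. Since $\|R_\theta z\|\le\|(j\omega E-F)z\|$ for $\omega=\tan\theta$, a Schur complement shows that the pencil

$$
z^*(\Theta-\epsilon I)z+2\,\mathbf{Re}\,p^*(j\omega E-F)z-c^{-1}\|p\|^2
$$

has at least $N-\kappa$ nonnegative eigenvalues for each $\omega\in[a,b]$. Lemma 1 gives a common nonnegative subspace of dimension $N-\kappa$, real in the real case. It contains no nonzero vector $(0,p)$, so its projection on the $z$-space is the kernel of a matrix $W_0$ with $\kappa$ rows.

For $z\in\ker W_0\cap\mathcal N_\omega$ we get $z^*\Theta z\ge\epsilon\|z\|^2$. The set of pairs $(\omega,z)$ with $\omega\in[a,b]$, $z\in\mathcal N_\omega$ and $\|z\|=1$ is compact. Hence $W=tW_0$ satisfies condition 2 for large $t$.

Remark: the equivalence of 1 and 2 fails for disconnected frequency sets. Take $A=0$, $B=I_2$ and

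$$
z^*\Theta z=2|x_1|^2-|u_1|^2-8|x_2|^2+|u_2|^2 .
$$

Then $\Theta_\omega$ is the form $(2-\omega^2)|x_1|^2+(\omega^2-8)|x_2|^2$. It has exactly one nonpositive eigenvalue for $|\omega|\le1$ and for $|\omega|\ge3$.

Suppose one row $W$ made it positive definite at $\omega=\pm1,\pm3$. On $\mathcal N_\omega$ we have $Wz=g_1(\omega)x_1+g_2(\omega)x_2$ with $g_1,g_2$ affine, and they cannot both vanish at one of these frequencies. Testing with $x=(g_2,-g_1)$ gives $|g_2|^2>7|g_1|^2$ at $\pm1$, and $|g_1|^2>7|g_2|^2$ at $\pm3$. The sums $s_i(\omega)=|g_i(\omega)|^2+|g_i(-\omega)|^2$ satisfy $s_i(1)\le s_i(3)\le9s_i(1)$. We reach the contradiction

$$
s_2(1)>7s_1(1)\ge\tfrac79s_1(3)>\tfrac{49}9s_2(3)\ge\tfrac{49}9s_2(1).
$$

### 3.4 Nonstrict Riccati inequalities

We now take the data (2) with $\Theta=\mathbf{diag}(M,I)$. Any $\Theta$ with a positive definite input block can be brought to this form by state feedback and a change of input coordinates. By a Schur complement, $\nu(K(P))=\nu(\mathcal R(P))$, where

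$$
\mathcal R(P)=M-A^*P-PA-PBB^*P .
$$

**Theorem 4** *Suppose $\begin{bmatrix}j\omega I-A&B\end{bmatrix}$ has rank $n$ for all real $\omega$. Then*

$$
\min_{P=P^*}\nu(\mathcal R(P))=\max_{\omega\in\mathbf R}\nu(\Theta_\omega). \tag{8}
$$

*If $(A,B)$ is stabilizable, this number also equals $\min_{P=P^*}\mathbf{rank}\,\mathcal R(P)$. For real data both minima are attained at real $P$.*

The statement for the value zero contains [16, theorem 4] and is known; see [3, 15]. The general statement does not follow by taking limits in theorem 1, because $P$ may diverge. We take the limit among subspaces instead, and then move the subspace by the Hamiltonian flow until it is a graph. The last step adapts the classical argument that focal points of controllable systems are isolated [7].

The inequality $\ge$ in (8) again follows by restriction. Let $\kappa$ be the right-hand side, and define

$$
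H=\begin{bmatrix}M&-A^*\\-A&-BB^*\end{bmatrix},\quad
J=\begin{bmatrix}0&jI\\-jI&0\end{bmatrix},\quad
\mathcal A=jJ^{-1}H=\begin{bmatrix}A&BB^*\\M&-A^*\end{bmatrix}.
$$

The pencil $H-\omega J$ is the Schur complement, with respect to $u$, of the form

$$
x^*Mx+u^*u+2\,\mathbf{Re}\,p^*(j\omega x-Ax-Bu).
$$

This form is nonnegative when $p$ is arbitrary and $(x,u)$ ranges over a suitable subspace of $\mathcal N_\omega$ of dimension at least $m-\kappa$. It therefore has at most $n+\kappa$ negative eigenvalues. So $H-\omega J$ has at least $n-\kappa$ nonnegative eigenvalues.

Write $\mathbf C^{2n}=\mathcal V_0\oplus\mathcal V_h$, where $\mathcal V_0$ and $\mathcal V_h$ are the spectral subspaces of $\mathcal A$ for the imaginary eigenvalues and for the remaining ones. They are orthogonal for both $J$ and $H$, since $\mathcal A^*J+J\mathcal A=0$ and $H=-jJ\mathcal A$. We apply lemma 2 on $\mathcal V_h$, of dimension $2r$, and lemma 1 on $\mathcal V_0$ with $k=\max\{n-\kappa-r,0\}$.

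The sum $\mathcal S$ of the two resulting subspaces has dimension at least $n-\kappa$, and is real for real data. On $\mathcal S$ we have $J=0$ and $H\ge0$. Moreover, every $\xi\in\mathcal S$ with $\xi^*H\xi=0$ lies in $\mathcal V_0$.

Let $\Xi$ be a basis matrix of $\mathcal S$, and let $X(t)$ and $Y(t)$ be the upper and lower blocks of $e^{t\mathcal A}\Xi$. The flow preserves $H$ and $J$. Choose an open interval on which $X(t)$ has constant rank. We claim that $X(t)$ has full column rank there.

If $X(t)a=0$ and $p=Y(t)a$, then

$$
0\le(\Xi a)^*H(\Xi a)=-\|B^*p\|^2 .
$$

Hence $B^*p=0$ and $\Xi a\in\mathcal V_0$. It also follows that $\dot X(t)a=AX(t)a+BB^*p=0$.

Let $\Pi(t)$ be the orthogonal projector on $\ker X(t)$, which is smooth on the interval. From $X\Pi=0$ and $\dot X\Pi=0$ we get $X\dot\Pi=0$, that is, $\dot\Pi=\Pi\dot\Pi$. Since $\dot\Pi$ is Hermitian, $\dot\Pi=\Pi\dot\Pi\Pi=0$. The kernel is therefore constant.

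Suppose it contains some $a\ne0$. The vectors $e^{t\mathcal A}\Xi a$, for $t$ in the interval, span a nonzero $\mathcal A$-invariant subspace of $\mathcal V_0$. All its elements have the form $(0,p)$ with $B^*p=0$. An eigenvector of $\mathcal A$ in this subspace gives $p\neq0$ and a real $\omega$ with $p^*A=j\omega p^*$ and $p^*B=0$. This contradicts the rank assumption and proves the claim.

Fix $t$ in the interval. The matrix $X^*Y$ is Hermitian, so lemma 3 gives a Hermitian $P$ with $PX=Y$. Then

$$
X^*\mathcal R(P)X=\Xi^*H\Xi\ge0 .
$$

As $X$ has rank at least $n-\kappa$, this proves (8).

For the rank statement, choose $W$ with $\kappa$ rows such that $\mathcal R(P)+W^*W\ge0$. We use the following classical fact [8, §9.1]: if $(A,B)$ is stabilizable and the Riccati inequality $\mathcal R(P)\ge0$ has a Hermitian solution, then the equation $\mathcal R(P)=0$ has one, real for real data. Applied with $M+W^*W$ in place of $M$, it gives a $\hat P$ with $\mathcal R(\hat P)=-W^*W$. So $\mathcal R(\hat P)$ has rank at most $\kappa$. By (8), no residual has smaller rank.

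Remarks:

- The rank assumption cannot be omitted. Let $A$ be the $3\times3$ upper shift, $B=0$ and $M=\mathbf{diag}(0,-1,0)$. The right-hand side of (8) is zero. But $\mathcal R(P)$ has a zero $(1,1)$ entry, so $\mathcal R(P)\ge0$ forces $P_{12}=0$, and then the $(2,2)$ entry is $-1$.

- Positivity of the input weight cannot be omitted either, even for controllable systems. Take a chain of $n$ integrators with scalar input $u_0$. Add inputs $u_1\in\mathbf C^n$ that do not enter the dynamics, and let $z^*\Theta z=2\,\mathbf{Re}\,u_1^*x$. On $\mathcal N_\omega$ the state lies in a subspace of dimension at most one, so $\nu(\Theta_\omega)\le1$. On the subspace $u_0=0$, however, $K(P)$ has the form $\left[\begin{smallmatrix}*&I\\I&0\end{smallmatrix}\right]$. Thus $\nu(K(P))\ge n$ for every $P$.

## 4 Low-rank approximation in the $L_\infty$-norm

Let $G(s)=D+C(sI-A)^{-1}B$ have real coefficients, $n$ states, $m$ inputs and $l$ outputs. Assume that $A$ has no imaginary eigenvalues. For $0\le\kappa<\min\{l,m\}$ put

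$$
\gamma_\kappa=\sup_{\omega\in\mathbf R}\sigma_{\kappa+1}(G(j\omega)),
$$

with singular values in decreasing order. By the Eckart–Young theorem, a function whose values have rank at most $\kappa$ is at $L_\infty$-distance at least $\gamma_\kappa$ from $G$. Truncating the singular value decomposition at each frequency attains this bound, but the result is generally not rational.

**Theorem 5** *For each $\gamma>\gamma_\kappa$ there is a real perturbation of $\Sigma=\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$, of rank at most $\kappa$, such that the perturbed system $\tilde G$ has no imaginary poles and $\|\tilde G\|_\infty<\gamma$. The difference $\hat G=G-\tilde G$ has rank at most $\kappa$, McMillan degree at most $2n$, and satisfies $\|G-\hat G\|_\infty<\gamma$.*

Apply theorem 1 with the data (2) and

$$
z^*\Theta z=\gamma^2\|u\|^2-\|Cx+Du\|^2 .
$$

We have $\bar\nu(\Theta_\omega)\le\kappa$ for all $\omega$, including $\infty$. So there is a real $P$ such that $K(P)$ is positive definite on a subspace $\mathcal S\subseteq\mathbf R^{n+m}$ of codimension $\kappa$. After a small perturbation we may assume $P$ is nonsingular. The real form

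$$
\phi(x,u,v,y)=\gamma^2\|u\|^2-\|y\|^2-2x^TPv
$$

then has exactly $n+m$ positive eigenvalues. It is positive definite on the vectors with $(x,u)\in\mathcal S$ and $(v,y)=\Sigma(x,u)$.

We extend this subspace, within its $\phi$-orthogonal complement, to a positive definite subspace of dimension $n+m$. The extension contains no nonzero vector with $x=0$ and $u=0$. It is therefore the graph of a real matrix $\tilde\Sigma$, which agrees with $\Sigma$ on $\mathcal S$. In particular $\mathbf{rank}(\tilde\Sigma-\Sigma)\le\kappa$.

On the complexified graph, the term involving $P$ vanishes when $v=j\omega x$ or $x=0$. Taking $u=0$ shows that the perturbed state matrix has no imaginary eigenvalues. Taking arbitrary $u$ gives $\|\tilde G(j\omega)\|<\gamma$ for all $\omega$, including $\infty$.

Finally, let $s$ be an eigenvalue of neither state matrix. If $((sI-A)^{-1}Bu,u)$ lies in the complexification of $\mathcal S$, then $\tilde G(s)u=G(s)u$. This imposes at most $\kappa$ linear conditions on $u$, so $\hat G(s)$ has rank at most $\kappa$. The degree bound holds because both systems have $n$ states.

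Remark: the degree bound does not depend on $\gamma-\gamma_\kappa$. The theorem does not assert that $\tilde G$ or $\hat G$ is stable, even if $G$ is.

## 5 Conclusions and implications for computation

The strict KYP lemma is the first of a family of minimax identities (4), one for each eigenvalue of the KYP matrix. The extension carries over to a frequency interval and, under the assumptions of theorem 4, to the nonstrict inequality. It has two consequences for computation.

- The optimal values of the rank problems in sections 3.2 and 3.4 can be found without nonconvex optimization. Suppose, for example, that $A$ has no imaginary eigenvalues. Then $\Theta_\omega$ in (8) is singular only if $j\omega$ is an eigenvalue of the Hamiltonian matrix $\mathcal A$. One test frequency in each of at most $2n+1$ intervals determines the maximum.
- For a generic pencil, the subspace in lemma 1 is built from an eigenvalue decomposition, a Lyapunov equation and a sorting of the real eigenvalues. Degenerate pencils were handled here by limits, and a numerically reliable treatment of them remains to be developed.

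## References

[1] B. Bernhardsson, A. Rantzer, and L. Qiu. Real perturbation values and real quadratic forms in a complex vector space. *Linear Algebra and its Applications*, 270, 1998.

[2] L. M. DeAlba and C. R. Johnson. Possible inertia combinations in the Stein and Lyapunov equations. *Linear Algebra and its Applications*, 222, 1995.

[3] L. E. Faibusovich. Matrix Riccati inequality: Existence of solutions. *Systems and Control Letters*, 9:59–64, 1987.

[4] T. H. Hughes. A theory of passive linear systems with no assumptions. *Automatica*, 86:87–97, 2017.

[5] T. Iwasaki and S. Hara. Generalized KYP lemma: Unified frequency domain inequalities with design applications. *IEEE Trans. Aut. Control*, 50(1):41–59, 2005.

[6] K. Kissi. Solvability of matrix Riccati inequalities. Preprint, 2015.

[7] W. Kratz. *Quadratic Functionals in Variational Analysis and Control Theory*. Akademie Verlag, 1995.

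[8] P. Lancaster and L. Rodman. *Algebraic Riccati Equations*. Oxford University Press, 1995.

[9] L. Lerer, M. A. Petersen, and A. C. M. Ran. Existence of minimal nonsquare $J$-symmetric factorizations for self-adjoint rational matrix functions. *Linear Algebra and its Applications*, 379:159–178, 2004.

[10] C.-K. Li and N.-S. Sze. Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations. *Proc. Amer. Math. Soc.*, 136, 2008. arXiv:0706.1536.

[11] A. Megretski. KYP lemma for non-strict inequalities and the associated minimax theorem. arXiv:1008.2552, 2010.

[12] F. A. Miranda-Villatoro, F. Forni, and R. Sepulchre. Analysis of Lur'e dominant systems in the frequency domain. arXiv:1710.01645, 2017.

[13] A. C. M. Ran and L. Rodman. Factorization of matrix polynomials with symmetries. *SIAM Journal on Matrix Analysis and Applications*, 15, 1994.

[14] A. Rantzer. On the Kalman–Yakubovich–Popov lemma. *Systems and Control Letters*, 28(1):7–10, 1996.

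[15] C. W. Scherer. The general nonstrict algebraic Riccati inequality. *Linear Algebra and its Applications*, 219:1–33, 1995.

[16] L. Vandenberghe and V. Balakrishnan. Semidefinite programming duality and linear system theory: connections and implications for computation. In *Proc. IEEE Conf. on Decision and Control*, 1999.

[17] H. J. Woerdeman. The higher rank numerical range is convex. *Linear and Multilinear Algebra*, 56, 2008.
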